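# Distribution Theory for Streamlines in Significance in Scale Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a noisy image creates slopes that are not there. Significance in Scale Space (SSS) tests the gradient at every pixel and displays the outcome by streamlines, which follow the estimated gradient for as long as it is significant. Existing theory controls the chance that pure noise produces a streamline, but does not say how long such a streamline can be. We answer this question for all thresholds $u$ bounded away from zero. In a smoothed noise image whose side is $G$ correlation lengths, the greatest distance spanned by a streamline is $(48\sqrt{2\pi}\,u^{-2}\log G)^{1/3}$, up to a bounded additive error. Arclength obeys a different law: the longest streamlines are folded, and their length exceeds every span by a factor that tends to infinity. We also give an explicit test for whole streamlines. It is valid for every signal, image size and threshold, and its span cutoff is asymptotically the smallest possible.

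## 1 Introduction

Scale space inference asks which features of a smooth are really present. SiZer (Chaudhuri and Marron, 1999) does this for curves by testing the derivative, and Hannig and Marron (2006) calibrated it by extreme value theory. Its analog for images is SSS (Godtliebsen, Marron and Chaudhuri, 2002, 2004). Liu, Hannig and Marron (2025) recently derived the advanced SSS threshold, which controls the probability that noise makes any pixel significant.

The viewer of an SSS slope map sees streamlines, and naturally trusts a long one more than a short one. Liu et al. observe in their examples that raising the threshold shortens the streamlines. This suggests the question studied here: *how long a streamline can pure noise draw at a given threshold?*

Length can mean the *span* (diameter) of the curve or its arclength, and the two answers differ. Table 1 summarizes them. For comparison, the longest run of successes in $G^2$ independent trials has order $\log G$. Streamlines are much shorter, even when $u$ is so small that almost every pixel is significant. A streamline of span $L$ must climb by at least $uL$, so the noise must have magnitude of order $uL$ over a distance of order $L$.

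**Table 1.** Streamlines of pure noise at threshold $u$, with $\kappa=1/(24\sqrt{2\pi})$.

| Measure of size | $-\log P(\text{size}\ge L)$ near a given point | Largest value in the image |
|---|---|---|
| Span | $\kappa u^2(L+O(1))^3$ | $L_*+O(1)$, where $L_*=(2\log G/\kappa u^2)^{1/3}$ |
| Arclength | $\asymp u^2L^3/\sqrt{\log L}$ | $\asymp L_*(\log L_*)^{1/6}$ |

The closest earlier work is that of Nazarov, Sodin and Volberg (2007) on the gradient flow of the potential of a Gaussian entire function. Their curves are subject to no threshold, and they determine the tail exponent $L(\log L)^{3/2}$ of basin diameters up to constant factors. Like them, we obtain lower bounds by perturbing a model surface. Adler, Moldavskaya and Samorodnitsky (2014) use capacity to find the probability that two fixed points are joined within a high excursion set. Muirhead and Severo (2024) use the capacity of a segment for long connections in strongly correlated fields. Our span bounds adapt this energy method to climbing curves. The upper bound for arclength builds on the estimates for near-critical values of Yomdin (1983), see also D'Acunto and Kurdyka (2021), and on the nodal length method of Donnelly and Fefferman (1988).

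In statistics, the size of a significant set is used in cluster extent inference (Friston et al., 1994; Cheng, He and Shi, 2026), whose distribution theory concerns high thresholds. Thresholds that depend on curve length appear in edge detection (Ofir et al., 2020). We know of no earlier distribution theory for significant streamlines.

Section 2 states the results and the test. Section 3 examines the size and power of the test, and Section 4 discusses limitations. The longer proofs are collected in the Appendix.

## 2 Streamline-wise Extreme Value Theory for SSS

We work with the limiting Gaussian field of Liu et al. (2025), in continuous space. Fix a bandwidth $h$ and measure distance in units of $\sqrt2h$ pixels. An image of side $g$ pixels becomes $Q_G=[0,G]^2$, where $G$ is $g/(\sqrt2h)$ rounded up. The standardized smooth is
$$\hat m=m_h+f,\qquad Ef(x)f(x')=e^{-|x-x'|^2/2},$$
where $m_h$ is the smoothed signal and $f$ is a centered Gaussian field. The derivative of $f$ in a unit direction $e$ has correlation $(1-(x\cdot e)^2)e^{-|x|^2/2}$, which is the slope correlation of Liu et al. in these units. Thus $\partial_1\hat m$ and $\partial_2\hat m$ are their two slope statistics.

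For $u>0$, a *$u$-streamline* is an arc $\gamma:[0,\ell]\to\mathbb R^2$ along which
$$\gamma'=\nabla\hat m/|\nabla\hat m|\qquad\text{and}\qquad \max(|\partial_1\hat m|,|\partial_2\hat m|)\ge u .$$
Its *length* is $\ell$ and its *span* is its diameter. All results and proofs also hold for the significance rule $|\nabla\hat m|\ge u$. Under either rule,
$$\hat m(\gamma(s))-\hat m(\gamma(s'))\ge u(s-s'),\qquad s\ge s'. \tag{1}$$
For pure noise ($m_h=0$), let $S_u(A)$ and $\Lambda_u(A)$ be the largest span and the largest length of a $u$-streamline meeting the compact set $A$.

We write $B(x,r)$ for a closed disc, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\kappa=1/(24\sqrt{2\pi})$. The letters $c,C$ denote positive absolute constants that may change from line to line. We rely on three classical inequalities; see Adler and Taylor (2007) and Li and Shao (2001).

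**Theorem 1.**

(a) (Borell–TIS) *If $X$ is a bounded, separable, centered Gaussian process with variances at most $\sigma^2$, then $P(\sup X\ge E\sup X+t)\le e^{-t^2/2\sigma^2}$ for $t>0$.*

(b) (Šidák) *A centered Gaussian vector satisfies $P(\max_i|X_i|\le t)\ge\prod_iP(|X_i|\le t)$.*

(c) (Cameron–Martin) *Let $\psi(x)=\int e^{-|x-x'|^2/2}\lambda(dx')$ for a finite signed measure $\lambda$, and put $\|\psi\|^2=\iint e^{-|x-x'|^2/2}\lambda(dx)\lambda(dx')$. Then $P(f-\psi\in K)\ge e^{-\|\psi\|^2/2}P(f\in K)$ for every symmetric Borel set $K$.*

### 2.1 Span of Streamlines

The first result determines the tail of the span up to a bounded shift in $L$.

**Theorem 2.** *For every $u_0>0$ there is $L_0$ such that, for all $u\ge u_0$ and $L\ge L_0$,*
$$e^{-\kappa u^2(L+12)^3}\le P\{S_u(\{0\})\ge L\}\le P\{S_u(B(0,1))\ge L\}\le e^{-\kappa u^2(L-1)^3}.$$

Appendix A.2 contains the proof. To pass to a whole image, let $u\ge u_0$ depend on $G$, with $u=o(\sqrt{\log G})$, and set
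$$L_*=\left(\frac{48\sqrt{2\pi}\,\log G}{u^2}\right)^{1/3}. \tag{2}$$
Then $L_*\to\infty$ and $\kappa u^2L_*^3=2\log G$.

**Corollary 2.1.** *For pure noise, the following hold with probability tending to one as $G\to\infty$.*

(i) *$L_*-13\le S_u(Q_G)\le L_*+2$, and a streamline of span at least $L_*-13$ lies inside $Q_G$.*

(ii) *Put $L=L_*-13$. Consider any $u$-streamline that starts in $Q_G$ and reaches distance $L$ from its starting point. Its part between the first visits to distances $L/4$ and $3L/4$ has length at most $L/2+25$.*

This is proved in Appendix A.3. In pixels, the largest span is about $6.98\,h\,u^{-2/3}(\log G)^{1/3}$. Part (ii) says that the streamlines attaining it are almost straight in the middle.

### 2.2 Length of Streamlines

In view of Corollary 2.1(ii), one might expect length to have the same tail as span. In fact its tail is heavier.

**Theorem 3.** *For every $u_0>0$ there is $L_0$ such that, for all $u\ge u_0$ and $L\ge L_0$,*
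$$\exp\Big(-\frac{Cu^2L^3}{\sqrt{\log L}}\Big)\le P\{\Lambda_u(\{0\})\ge L\}\le P\{\Lambda_u(B(0,1))\ge L\}\le\exp\Big(-\frac{cu^2L^3}{\sqrt{\log L}}\Big).$$

The proof occupies Appendix A.4. Once the noise has built a ramp of height $uL$, it can add ripples of frequency about $\sqrt{\log L}$ at negligible extra cost, and these make the streamline zigzag. The harder half of the theorem shows that no other way of folding does better.

**Corollary 3.1.** *In the setting of (2), with probability tending to one,*
$$cL_*(\log L_*)^{1/6}\le\Lambda_u(Q_G)\le CL_*(\log L_*)^{1/6}.$$
*In particular, the ratio of length to span of the longest streamline tends to infinity in probability.*

*Proof.* If $L=\theta L_*(\log L_*)^{1/6}$ with $\theta$ fixed, then $u^2L^3/\sqrt{\log L}=(2\theta^3/\kappa+o(1))\log G$. For large $\theta$, apply Theorem 3 to the $(G+1)^2$ unit discs centered at the integer points of $Q_G$. For small $\theta$, the model surface of Appendix A.4 satisfies Lemma 2 of the Appendix with $p_L\ge1/G$, and part (b) of that lemma gives the lower bound. The last claim follows from Corollary 2.1(i). ∎

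### 2.3 Significance of Streamlines

We now allow any signal. Let $p\in\mathbb Z^2$, let $L\ge1$ be an integer, and let $\gamma$ be a continuous path that starts in $B(p,1)$ and reaches distance $L+1$ from $p$. Let $x(r)$ be its first point at distance $1+r$ from $p$. The least squares slope of a surface $F$ along this path is
$$b_{p,L,\gamma}(F)=\frac{12}{L^3}\int_0^L\Big(r-\frac L2\Big)F(x(r))\,dr .$$
For $0<\alpha<1$ define
$$u_\alpha(L)=\frac{3\sqrt{2+2\log(L+2)}}{L}+\sqrt{\frac{\log\{L(L+1)(G+1)^2/\alpha\}}{\kappa L^3}}. \tag{3}$$

**Theorem 4.** *For every $G$, with probability at least $1-\alpha$, the inequality $b_{p,L,\gamma}(f)<u_\alpha(L)$ holds simultaneously for all $p\in\mathbb Z^2\cap Q_G$, all integers $L\ge1$ and all such paths $\gamma$.*

See Appendix A.5 for the proof. Since the bound covers all paths, it applies to paths chosen from the data.

**Corollary 4.1.** *For any signal, the following holds with probability at least $1-\alpha$. For all $u>0$ and integers $L\ge1$, every $u$-streamline in $Q_G$ of span at least $L+2$ has a subarc along which the least squares slope of $m_h$ exceeds $u-u_\alpha(L)$.*

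*Proof.* Take a subarc $\gamma$ whose endpoints are at distance at least $L+2$, and choose $p$ within distance 1 of its starting point. Since $|x(r)-x(r')|\ge|r-r'|$, inequality (1) shows that $\hat m(x(r))-ur$ is nondecreasing. Hence $b_{p,L,\gamma}(\hat m)\ge u$. Subtract $b_{p,L,\gamma}(f)$ and apply Theorem 4. ∎

**Algorithm 1: Streamline Significance Procedure**

1. **Input:** the standardized smooth $\hat m$ on $Q_G$ and a level $\alpha$.
2. Trace gradient curves of $\hat m$ from any starting points.
3. For each subarc with span $S\ge3$, compute the minimum $U$ of $\max(|\partial_1\hat m|,|\partial_2\hat m|)$ along it.
4. Flag the subarc if $U\ge u_\alpha(\lfloor S\rfloor-2)$.
5. **Output:** the flagged arcs.

## 3 Statistical Properties

### 3.1 Type I Error

Call a flagged arc false if $m_h$ is nonincreasing along it. This includes every arc in a flat region. By Corollary 4.1, the probability that Algorithm 1 flags any false arc is at most $\alpha$, whatever the signal. The guarantee concerns the arc as a whole, and not each pixel on it.

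For $u$ as in (2), formula (3) shows that the smallest $L$ with $u_\alpha(L)\le u$ is $(1+o(1))L_*$. By Corollary 2.1, flagging all $u$-streamlines of span at least $L_*-13$ has Type I error tending to one. So the span cutoff of Algorithm 1 cannot be improved to first order.

Table 2 evaluates (3) in a simulation setting of Liu et al. (2025), where the advanced SSS threshold is about 5.

**Table 2.** Streamline thresholds for $g=200$, $h=2$ and $\alpha=0.05$, rounded up.

| $L$ | Required span in pixels | $u_\alpha(L)$ |
|---|---|---|
| 5 | 20 | 4.14 |
| 10 | 34 | 1.79 |
| 20 | 63 | 0.80 |

### 3.2 Power Analysis

Let $L=\lceil(\log G)^{1/3}\rceil$, so that $u_\alpha(L)$ is bounded. Suppose that, uniformly on some disc of radius $L+2$ in $Q_G$,
$$\sqrt{\log\log G}\ll|\nabla m_h|\ll\sqrt{\log G}.$$
By Lemma 1 below and Cauchy's estimates, the maximum of $|\nabla f|$ on this disc is $O_P(\sqrt{\log\log G})$. With probability tending to one, the gradient curve from the center therefore reaches the boundary and is flagged. At the same bandwidth, no point of the disc passes the advanced SSS threshold, which is asymptotic to $2\sqrt{\log g}$.

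## 4 Discussion

The span of a streamline is evidence that can be calibrated almost exactly. The largest span produced by noise is proportional to $u^{-2/3}$, which quantifies how a stricter threshold shortens spurious streamlines. Arclength needs its own calibration, since by Corollary 3.1 any length cutoff of order $L_*$ has Type I error tending to one.

The results concern the limiting Gaussian field with known variance, at one bandwidth. For $k$ bandwidths, one can replace $\alpha$ by $\alpha/k$ in (3). Theorems 2 and 3 require large $L$, and the folding factor $(\log L_*)^{1/6}$ grows very slowly, whereas Theorem 4 holds at every image size. We have not determined the leading constant in Theorem 3.

## Appendix A: Proofs

In A.1–A.4, $L$ is large in terms of $u_0$. Points of the plane are written $x=(t,y)$.

### A.1 Three Lemmas

The representation $f(z)=e^{-(z_1^2+z_2^2)/2}\sum\xi_{jk}z_1^jz_2^k/\sqrt{j!k!}$, with independent standard normal $\xi_{jk}$, extends $f$ to an entire function on $\mathbb C^2$. Put $f^*(z)=f(z)e^{-|\operatorname{Im}z|^2}$. Direct calculation gives
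$$\big|Ef^*(z)\overline{f^*(z')}\big|=e^{-|z-z'|^2/2}.$$
For $q\in\mathbb Z^4\subset\mathbb C^2$ let $N_q=\max_{|z-q|\le1}|f^*(z)|$. These unit balls cover $\mathbb C^2$.

**Lemma 1.** *If $J\subset\mathbb Z^4$ is finite and $w\ge C|J|$, then $P(\sum_{q\in J}N_q^2\ge w)\le e^{-cw}$.*

*Proof.* On $|z-q|\le2$, the function $|\operatorname{Im}z|^2$ differs by at most 4 from an affine function of $\operatorname{Im}z$. So $|f^*|$ is comparable there to the modulus of a holomorphic function. The mean value inequality gives $N_q^2\le C\int_{|z-q|\le2}|f^*|^2$, and hence $EN_q^2\le C$.

Now $(\sum_JN_q^2)^{1/2}$ is the supremum of $\operatorname{Re}\sum_J\lambda_qf^*(z_q)$ over $\sum|\lambda_q|^2\le1$ and $|z_q-q|\le1$. Each of these Gaussian variables has variance at most $\sum|\lambda_q||\lambda_{q'}|e^{-|z_q-z_{q'}|^2/2}\le C$. The supremum has mean at most $C|J|^{1/2}$. Apply Theorem 1(a). ∎

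Let $\mathcal Z=\{q\in\mathbb Z^4:|q|\le3L\}$. Lemma 1 and a union bound give
$$P\big(\max_{q\in\mathcal Z}N_q>T\big)\le e^{-cT^2},\qquad T\ge L. \tag{4}$$
Outside this event, Cauchy's estimates bound all derivatives of $f$ of order at most 21 by $CT$ on $B(0,2L)$.

**Lemma 2.** *Let the compact set $A\subset B(0,L)$ be covered by at most $2L$ unit squares. Let $\psi$ be as in Theorem 1(c), and put $p_L=\exp(-\frac12\|\psi\|^2-CL^{3/2}\log L)$.*

(a) *$P(\sup_A|\nabla(f-\psi)|\le L^{-3})\ge p_L$.*

(b) *Let $L,A,\psi$ depend on $G$, with $L\le\log G$ and $p_LG^2/(\log G)^2\to\infty$. With probability tending to one there is a point $x$ such that $x+A\subset Q_G$ and $\sup_A|\nabla(f(x+\cdot)-\psi)|\le3L^{-3}$.*

*Proof.* (a) Choose at most $CL^{3/2}$ nodes in $A$ so that every point of $A$ is within $L^{-1/4}$ of a node. By Theorem 1(b), with probability at least $\exp(-CL^{3/2}\log L)$, all derivatives of $f$ of order at most 20 are bounded by $L^{-4}$ at all nodes. By (4), the derivatives of order 21 are bounded by $CL$ outside an event of much smaller probability $e^{-cL^2}$. When both bounds hold, Taylor's formula gives
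$$|\nabla f|\le CL^{-4}+CL\cdot L^{-20/4}\le L^{-3}\quad\text{on }A.$$
Theorem 1(c) completes the argument.

(b) Write $f=k*\mathcal W$, where $\mathcal W$ is white noise and $k(x)=\sqrt{2/\pi}\,e^{-|x|^2}$. Fix a smooth $\chi$ that equals 1 on $B(0,1/2)$ and vanishes outside $B(0,1)$. Let $\tilde f$ be the field with kernel $k(x)\chi(x/\log G)$. The derivatives of $f-\tilde f$ of order at most 3 have variance at most $Ce^{-c(\log G)^2}$. By the Sobolev and Markov inequalities, for large $G$,
$$P\big(\sup_{Q_G}|\nabla(f-\tilde f)|>L^{-3}\big)\le G^{-3}.$$
Take at least $cG^2/(\log G)^2$ points $x$, at mutual distances at least $5\log G$, with $x+A\subset Q_G$. The events $\{\sup_A|\nabla(\tilde f(x+\cdot)-\psi)|\le2L^{-3}\}$ are independent. Each has probability at least $p_L-G^{-3}\ge p_L/2$. So one of them occurs with probability tending to one, and the last display transfers the bound to $f$. ∎

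The third lemma is a planar case of an estimate of Donnelly and Fefferman (1988).

**Lemma 3.** *Let $\Theta$ be entire on $\mathbb C^2$, and suppose that its real zero set is a smooth curve. Let $x_0\in\mathbb R^2$, $r>0$ and $k\ge1$, with $\Theta(x_0)\neq0$ and $|\Theta(z)|\le e^k|\Theta(x_0)|$ for $|z-x_0|\le30r$. Then the real zero set has length at most $Crk$ in $B(x_0,7r)$.*

*Proof.* Normalize so that $x_0=0$, $r=1$, $|\Theta|\le1$ on the ball, and $|\Theta(0)|\ge e^{-k}$. The function $\log|\Theta(\cdot,0)|$ is subharmonic and nonpositive on the disc of radius 30. Its Riesz representation and Harnack's inequality give
$$\int_{-7}^7\log\frac1{|\Theta(t,0)|}\,dt\le Ck.$$
By Jensen's formula on $|y|\le14$, the function $\Theta(t,\cdot)$ has at most $\log_2(1/|\Theta(t,0)|)$ zeros in $[-7,7]$. Hence the integral of $|dt|$ over the zero set in $[-7,7]^2$ is at most $Ck$. The same holds for $|dy|$, and $ds\le|dt|+|dy|$. ∎

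### A.2 Proof of Theorem 2

**Upper bound.** Put
$$n=\lceil L\log L\rceil,\qquad\delta=L/n,\qquad a_j=j-n/2,\qquad V=\sum_{j=0}^na_j^2=\frac{n(n+1)(n+2)}{12}.$$
Let $\mathcal X$ be the set of tuples $(x_0,\dots,x_n)$ in $B(0,L+1)$ with $|x_j-x_k|\ge\delta|j-k|$ for all $j,k$. We claim that, for every $v\ge u_0$,
$$P\Big\{\max_{\mathcal X}\sum_ja_jf(x_j)\ge v\delta V\Big\}\le e^{-\kappa v^2(L-1)^3}. \tag{5}$$

For a fixed tuple, Young's inequality and Poisson summation give
$$\operatorname{Var}\sum_ja_jf(x_j)\le V\sum_{k\in\mathbb Z}e^{-k^2\delta^2/2}=\frac{\sqrt{2\pi}\,V}{\delta}\sum_{k\in\mathbb Z}e^{-2\pi^2k^2/\delta^2}\le\frac{\sqrt{2\pi}\,V}{\delta}(1+L^{-2}).$$
Choose $\mathcal X'\subset\mathcal X$, with at most $(CL^8)^{n+1}$ elements, that approximates every tuple to within $L^{-3}$ in each of its points. By (4), outside an event of probability $e^{-cv^2L^4}$ we have $|\nabla f|\le CvL^2$ on $B(0,L+1)$. Passing to $\mathcal X'$ then changes the sum by at most $Cvn^2/L\le Cv\delta V/L^2$. Since $\delta^3V\ge L^3/12$, the probability in (5) is at most
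$$e^{-cv^2L^4}+\exp\{CL(\log L)^2-\kappa v^2L^3(1-CL^{-2})\}.$$
This proves (5) for large $L$.

If $S_u(B(0,1))\ge L$, some streamline of span exactly $L$ lies in $B(0,L+1)$. Take two of its points at distance $L$ and call the earlier one $x_0$. Let $x_j$ be the first subsequent point at distance $j\delta$ from $x_0$. This tuple is in $\mathcal X$, and $f(x_j)-uj\delta$ is nondecreasing by (1). Therefore $\sum a_jf(x_j)\ge u\delta V$, and (5) with $v=u$ gives the upper bound.

**Lower bound.** The model surface is a straight valley that rises into a straight ridge. Put $\rho=L/2+3$ and $v=u(1+L^{-3/2})$, and define
$$\beta(s)=s+\rho(e^{s-\rho}-e^{-s-\rho}),\qquad a(t)=v\int_{-\rho}^\rho\beta(s)\varphi(t-s)\,ds,\qquad\psi(t,y)=a(t)e^{-y^2/2}.$$
This $\psi$ has the form in Theorem 1(c), with a measure on the $t$-axis. We have $\int_{-\rho}^\rho\beta^2\le\frac23\rho^3+5\rho^2\le(L+11)^3/12$. So Young's inequality gives
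$$\tfrac12\|\psi\|^2\le\frac{v^2}{2\sqrt{2\pi}}\int_{-\rho}^\rho\beta^2\le\kappa v^2(L+11)^3. \tag{6}$$

For $|t|\le L/2$ let $d_\pm=\rho\mp t\ge3$. Then $\beta(\rho)\le2\rho$, and
$$\int_{-\rho}^\rho e^{\pm s-\rho}\varphi(t-s)\,ds\ge e^{-d_\pm}\int_{-3}^3e^s\varphi(s)\,ds\ge e^{-d_\pm}.$$
Integration by parts now gives
$$\frac{a'(t)}v\ge1+\sum_\pm\big\{\rho e^{-d_\pm}-2\rho\varphi(d_\pm)-(1-\Phi(d_\pm))\big\}\ge1,$$
because $1-\Phi(d)\le\varphi(d)\le e^{-d}/3$ for $d\ge3$. As $a$ is odd, it has the sign of $t$ on this interval.

Let $A=[-L/2,L/2]\times[-1/L,1/L]$, and let $F$ be any smooth surface with $|\nabla(F-\psi)|\le3L^{-3}$ on $A$. On $A$,
$$\partial_tF\ge ve^{-1/(2L^2)}-3L^{-3}>u .$$
So the gradient curve through the origin is a graph $y(t)$, and it is significant while it stays in $A$. The term $\partial_y\psi=-ya(t)e^{-y^2/2}$ pushes this graph toward the axis as $|t|$ increases, on both sides of the origin. Hence $d|y|/d|t|\le3L^{-3}/u$, which gives $|y|\le2L^{-2}/u_0<1/L$. The curve therefore reaches both ends of $A$ and has span at least $L$.

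By (6), the number $p_L$ in Lemma 2 satisfies
$$p_L\ge e^{-\kappa u^2(L+12)^3} \tag{7}$$
for large $L$. Lemma 2(a) gives the lower bound. ∎

### A.3 Proof of Corollary 2.1

(i) Cover $Q_G$ by $(G+1)^2$ unit discs. By Theorem 2,
$$P\{S_u(Q_G)\ge L_*+2\}\le(G+1)^2e^{-\kappa u^2(L_*+1)^3}\le4e^{-3\kappa u^2L_*^2}\to0. \tag{8}$$
For $L=L_*-13$, (7) gives $G^2p_L\ge\exp(\kappa u^2L_*^2)\ge\exp\{c(u_0\log G)^{2/3}\}$. Lemma 2(b), applied to the model surface above, yields a streamline of span at least $L$ inside $Q_G$.

(ii) Let $s(r)$ be the arclength at which the streamline first reaches distance $r$ from its start. Then $e(r)=s(r)-r$ is nondecreasing. Suppose that $e(3L/4)-e(L/4)\ge25$. With $x_j=\gamma(s(j\delta))$, inequality (1) gives
$$\frac1u\sum_ja_jf(x_j)\ge\delta V+\sum_{j>n/2}a_j\{e(j\delta)-e(L-j\delta)\}\ge\delta V+25\sum_{j\ge3n/4}a_j\ge\Big(1+\frac{25}L\Big)\delta V.$$
The last step uses $\sum_{j\ge3n/4}a_j\sim3n^2/32$ and $\delta V\sim Ln^2/12$.

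Apply (5) with $v=u(1+25/L)$ around each integer point of $Q_G$. For large $L$ we have $v^2(L-1)^3\ge u^2(L+14)^3=u^2(L_*+1)^3$. The total probability thus tends to zero as in (8). ∎

### A.4 Proof of Theorem 3

**Lower bound.** The model surface is a ramp carrying a winding ridge. Put $n=\frac12\sqrt{\log L}$, $D=2L/n^2$ and $A=[-1,D]\times[-2n,2n]$, and define
$$\zeta(t,y)=y-n\sin nt,\qquad\psi_0=u(8n^2t-n^3\zeta^2).$$
For large $L$, the set $A$ satisfies the assumptions of Lemma 2.

Let $F$ be smooth with $|\nabla(F-\psi_0)|\le u$ on $A$. Consider the tube $\mathcal T=\{|\zeta|\le1,\ -\pi/(2n)\le t\le D\}\subset A$. The unit vector $\tau$ in the direction $(1,n^2\cos nt)$ is orthogonal to $\nabla\zeta$, so
$$\tau\cdot\nabla F\ge\frac{8un^2}{\sqrt{1+n^4}}-u\ge3u .$$
Thus all of $\mathcal T$ is significant. At its left end $\tau=(1,0)$, so the gradient points inward. It also points inward where $|\zeta|=1$, because $|\nabla\zeta|\ge1$ and
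$$\zeta\,\nabla\zeta\cdot\nabla F\le u(8n^2+1)|\nabla\zeta|-2un^3|\nabla\zeta|^2<0 .$$
Since $F$ is bounded on $\mathcal T$, the gradient curve from the origin must leave $\mathcal T$, and it can do so only at $t=D$. Between consecutive extrema of $\sin nt$, its $y$-coordinate changes by at least $2n-2$. Its length is therefore at least $(2n-2)(Dn/\pi-2)\ge L$.

We next approximate $\psi_0$ by a function of the form in Theorem 1(c). With $\varphi_2$ the standard bivariate normal density, $\psi_0=\varphi_2*\beta$, where
$$\beta=8un^2t-un^3\Big\{y^2-1-2ne^{n^2/2}y\sin nt+\frac{n^2}2\big(1-e^{2n^2}\cos2nt\big)\Big\}.$$
Let $\Omega$ be the $8n$-neighborhood of $A$, which has area at most $CL/n$. Since $e^{2n^2}=\sqrt L$, we have $|\beta|\le CuL$ on $\Omega$, and $|\beta(x)|\le CuL\{1+\operatorname{dist}(x,A)\}^2$ everywhere. The function $\psi=\varphi_2*(\beta1_\Omega)$ therefore satisfies
$$\sup_A|\nabla(\psi-\psi_0)|\le CuL\int_{|x|>8n}(1+|x|)^3e^{-|x|^2/2}dx\le\frac u2,\qquad\|\psi\|^2\le\frac1{2\pi}\int_\Omega\beta^2\le\frac{Cu^2L^3}{n}.$$
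Every smooth $F$ with $|\nabla(F-\psi)|\le3L^{-3}$ on $A$ thus has a $u$-streamline of length at least $L$ starting at the origin. Lemma 2 applies with $p_L\ge\exp(-Cu^2L^3/\sqrt{\log L})$.

**Upper bound.** Put $R=\sqrt{\log L}$ and
$$W=\sum_{q\in\mathcal Z}N_q^2\,1\{N_q\ge uL/8\}.$$
Assume that $N_q\le uL^2$ for all $q\in\mathcal Z$, and that a $u$-streamline $\gamma$ of length $L$ meets $B(0,1)$. Steps 1–3 show deterministically that
$$W\ge c_1u^2L^3/R \tag{9}$$
for an absolute constant $c_1>0$. Step 4 bounds the probability of (9).

*Step 1: a high arc on which the gradient is comparatively small.* Replacing $f$ by $-f$ and reversing $\gamma$ if necessary, assume that $f(\gamma(L/2))\ge0$. By (1), $f\ge uL/4$ on the last quarter of $\gamma$.

For $j\ge0$ let $H_j=2^juL/4$, and let $\ell_j$ be the length of the subarc on which $H_j\le f\le2H_j$. Since $\sum\ell_j\ge L/4$, some $j$ has $\ell_j\ge2^{-j/4}L/30$. Fix this $j$ and write $H=H_j$ and $\ell=\ell_j$. As $H\le uL^2$, we have $2^j\le4L$. Hence
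$$\ell\ge cL^{3/4},\qquad H\ell^2\ge cuL^3. \tag{10}$$

Along this subarc, $u\ell\le\int|\nabla f|\,ds\le H$. Put $\epsilon=2H/\ell$, so that $2u\le\epsilon\le H$. Let $\Gamma$ be the set of points of the subarc where $|\nabla f|\le\epsilon$. By Markov's inequality, $\Gamma$ has length at least $\ell/2$. Writing $|\cdot|$ also for Lebesgue measure on $\mathbb R$, we get from (1) that
$$|f(\Gamma)|\ge u\ell/2. \tag{11}$$

*Step 2: a local estimate.* Define
$$\nu(x,r)=H^{-2}\sum_{q\in\mathbb Z^4,\ |q-x|\le r}N_q^2\,1\{N_q\ge H/2\}.$$
We claim that each $x\in\Gamma$ has a radius $r\in[64,64R]$ such that
$$\nu(x,r)\ge cr^2,\qquad|f(\Gamma\cap B(x,5r))|\le C\epsilon r^3. \tag{12}$$

Let $r$ be the first of $64,64^2,\dots$ for which either $r\ge R$ or $\nu(x,64r)<r^2/16$. If $r=64$, then $\nu(x,r)\ge1$ because $f(x)\ge H$. Otherwise minimality gives $\nu(x,r)\ge(r/64)^2/16$. This proves the first inequality in (12).

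For the second, consider the entire function $\Theta=(\partial_1f)^2+(\partial_2f)^2-\eta^2$. We show that there are a point $x_0\in B(x,r)$ and an interval of values $\eta\in[\epsilon,2\epsilon]$ for which $\Theta(x_0)\ne0$ and
$$|\Theta(z)|\le e^{Cr^2}|\Theta(x_0)|\qquad\text{for }|z-x_0|\le30r. \tag{13}$$

Suppose first that $r<R$, so that $\nu(x,64r)<r^2/16$. The disc $B(x,r)$ contains at least $r^2$ integer points, and fewer than $r^2/4$ of them have $N_q\ge H/2$. So $f<H/2$ somewhere in the disc, while $f(x)\ge H$. Hence some $x_0\in B(x,r)$ satisfies $|\nabla f(x_0)|\ge H/(2r)$, which is at least $4\epsilon$ by (10). Thus $|\Theta(x_0)|\ge H^2/(8r^2)$ for all $\eta\in[\epsilon,2\epsilon]$. Moreover $N_q\le Hr$ whenever $|q-x|\le64r$. Cauchy's estimates give $|\nabla f(z)|\le He^{Cr^2}$ for $|z-x|\le31r$, and (13) follows.

Suppose next that $r\ge R$, and take $x_0=x$. The values of $\eta^2$ fill an interval of length $3\epsilon^2$, so $|\Theta(x)|\ge\epsilon^2$ for an interval of values of $\eta$. Since $L\le e^{r^2}$, Cauchy's estimates give $|\nabla f(z)|\le uL^2e^{Cr^2}\le\epsilon e^{(C+2)r^2}$ for $|z-x|\le30r$. Again (13) follows.

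By Sard's theorem, we may choose $\eta^2$ to be a regular value of $|\nabla f|^2$, both on the plane and on the circle bounding $B(x,5r)$. The set
$$\mathcal E=B(x,5r)\cap\{|\nabla f|\le\eta\}$$
then has finitely many components, each bounded by finitely many disjoint piecewise smooth Jordan curves. By (13) and Lemma 3, their total perimeter is at most $Cr^3$.

Two points in a component of perimeter $\sigma$ can be joined within it by a path of length at most $2\sigma$. Indeed, follow the segment between them, and on meeting a boundary curve, follow that curve to its last intersection with the segment. Each boundary curve is used at most once. Since $|\nabla f|\le2\epsilon$ on $\mathcal E$, the image of the component under $f$ has measure at most $4\epsilon\sigma$. Summing over components gives $|f(\mathcal E)|\le C\epsilon r^3$. As $\Gamma\cap B(x,5r)\subset\mathcal E$, this proves (12).

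*Step 3: covering.* By the Vitali covering lemma, there are disjoint discs $B(x_i,r_i)$ from Step 2 such that the discs $B(x_i,5r_i)$ cover $\Gamma$. The complex balls with the same centers and radii $r_i$ are also disjoint. Their lattice points belong to $\mathcal Z$, and $H/2\ge uL/8$. So (11) and (12) give
$$\frac{u\ell}2\le C\epsilon\sum_ir_i^3\le C\epsilon R\sum_i\nu(x_i,r_i)\le\frac{C\epsilon RW}{H^2}.$$
Substituting $\epsilon=2H/\ell$ yields $W\ge cuH\ell^2/R$. With (10), this proves (9).

*Step 4: probability.* Let $w=c_1u^2L^3/R$. Every nonzero term of $W$ is at least $(uL/8)^2$. If $W\ge w$, there is therefore a set $J\subset\mathcal Z$ with
$$|J|\le\lceil64w/(uL)^2\rceil\le L\qquad\text{and}\qquad\sum_{q\in J}N_q^2\ge w.$$
There are at most $\exp(CL\log L)$ subsets of $\mathcal Z$ with at most $L$ elements. Lemma 1 and (4) give
$$P\{\Lambda_u(B(0,1))\ge L\}\le e^{-cu^2L^4}+e^{CL\log L-cw},$$
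which is the required bound for large $L$. ∎

### A.5 Proof of Theorem 4

Fix $p$ and $L$. The variables $b_{p,L,\gamma}(f)$ form a centered Gaussian process indexed by paths. They are uniformly bounded linear functionals of $f$ restricted to $B(p,L+1)$, so their supremum can be taken over a countable subfamily. Since $|x(r)-x(r')|\ge|r-r'|$,
$$\operatorname{Var}b_{p,L,\gamma}(f)\le\frac{144}{L^6}\int_0^L\!\!\int_0^L\Big|r-\frac L2\Big|\Big|r'-\frac L2\Big|e^{-(r-r')^2/2}\,dr\,dr'\le\frac{12\sqrt{2\pi}}{L^3}=\frac1{2\kappa L^3}.$$

Let $M$ be the maximum of $f$ on a circle of radius $\rho\le L+1$. By Rice's formula, the expected number of upcrossings of the level $T$ on this circle is $\rho e^{-T^2/2}$. Hence $P(M>T)\le(L+2)e^{-T^2/2}$ for $T\ge0$. Integrating gives $E\max(M,0)^2\le\mu^2$, where $\mu=\sqrt{2+2\log(L+2)}$. The same bound holds for $-f$. Maximizing separately on each circle, we obtain
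$$E\sup_\gamma b_{p,L,\gamma}(f)\le\frac{12\mu}{L^3}\int_0^L\Big|r-\frac L2\Big|\,dr=\frac{3\mu}L.$$
Theorem 1(a) and (3) now give
$$P\Big\{\sup_\gamma b_{p,L,\gamma}(f)\ge u_\alpha(L)\Big\}\le\frac{\alpha}{L(L+1)(G+1)^2}.$$
Summing over $p$ and $L$ completes the proof. ∎

## References

Adler, R. J., Moldavskaya, E. and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. *Ann. Probab.* 42, 1020–1053.

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Chaudhuri, P. and Marron, J. S. (1999). SiZer for exploration of structures in curves. *J. Amer. Statist. Assoc.* 94.

Cheng, D., He, Z. and Shi, H. (2026). Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704.

D'Acunto, D. and Kurdyka, K. (2021). Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127.

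Donnelly, H. and Fefferman, C. (1988). Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.* 93.

Friston, K. J., Worsley, K. J., Frackowiak, R. S. J., Mazziotta, J. C. and Evans, A. C. (1994). Assessing the significance of focal activations using their spatial extent. *Human Brain Mapping* 1.

Godtliebsen, F., Marron, J. S. and Chaudhuri, P. (2002). Significance in scale space for bivariate density estimation. *J. Comput. Graph. Statist.* 11.

Godtliebsen, F., Marron, J. S. and Chaudhuri, P. (2004). Statistical significance of features in digital images. *Image and Vision Computing* 22.

Hannig, J. and Marron, J. S. (2006). Advanced distribution theory for SiZer. *J. Amer. Statist. Assoc.* 101.

Li, W. V. and Shao, Q.-M. (2001). Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19.

Liu, R., Hannig, J. and Marron, J. S. (2025). Advanced distribution theory for significance in scale space. arXiv:2510.27023.

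Muirhead, S. and Severo, F. (2024). Percolation of strongly correlated Gaussian fields, I: Decay of subcritical connection probabilities. *Probab. Math. Phys.* 5.

Nazarov, F., Sodin, M. and Volberg, A. (2007). Transportation to random zeroes by the gradient flow. *Geom. Funct. Anal.* 17. arXiv:math/0510654.

Ofir, N., Galun, M., Alpert, S., Brandt, A., Nadler, B. and Basri, R. (2020). On detection of faint edges in noisy images. *IEEE Trans. Pattern Anal. Mach. Intell.* 42. arXiv:1706.07717.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
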